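# THE OPTIMAL AND THE GREEDY WIDTH FOR COVERING LOW GRAPH FREQUENCIES WITH RELU NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every unit vector in the span of the $K$ lowest eigenvectors of a graph Laplacian lies within $\varepsilon$ of a vector of ReLU variation norm at most $\kappa$. Ryan proved that $O(K^2\kappa^2/s^2)$ greedily chosen neurons then reduce the coverage gap to any $s\ge2\varepsilon$. We determine how far this bound can be improved. Let $m$ be the number of inputs of the layer, including the bias, and let $\Delta=\min\{K,\,m\log(2\kappa/s)\}$. In the worst case over samples and weighted graphs, the best layer needs $\Theta(\Delta\kappa^2/s^2)$ neurons, and the greedy rule needs $\Theta\big((\sqrt{K\Delta}+K\varepsilon^2/s^2)\kappa^2/s^2\big)$. The upper bounds hold for all $\kappa\ge1$ and $2\varepsilon\le s\le1$. The lower bounds also assume $m\ge9$, $3\le K\le cm\kappa^2$, $\kappa\ge1/c$ and $s\le c$, for an absolute constant $c>0$. Thus, once $K$ exceeds $m\log(2\kappa/s)$, the optimal width stops depending on $K$, while the greedy width continues to grow. The logarithm is necessary even for $m=9$, as we show with a sample made of dyadic rectangles.

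## 1. Setting and notation

We work in the setting of Ryan [1]. A graph on $n$ samples has a symmetric nonnegative weight matrix $W$, and $\mathcal L$ is its combinatorial or symmetric normalized Laplacian. The columns of $U\in\mathbb R^{n\times K}$ are orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mathcal L$, and $P=UU^\top$. We write $\log$ for the logarithm to base 2. The letters $C,c$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

**Neurons.** The input of a layer is a matrix $\Phi\in\mathbb R^{n\times m}$, made of the previous features and the column $\mathbf 1$. A *neuron* is a vector $\sigma(\Phi\theta)$, where $\sigma(t)=\max(t,0)$ is applied to each entry. Let $\mathcal A$ be the set of neurons of Euclidean norm one.

**Definition 1.1** (Representability, [1, Def. 5.8])**.** The *variation norm* $\|v\|_{\mathcal A}$ is the infimum of $\sum_j|c_j|$ over finite expansions $v=\sum_jc_ja_j$ with $a_j\in\mathcal A$. The matrix $U$ is *$(\kappa,\varepsilon)$-representable* if each unit vector of $\operatorname{col}(U)$ is within Euclidean distance $\varepsilon$ of some $v$ with $\|v\|_{\mathcal A}\le\kappa$.

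**Coverage.** For a feature matrix $H$, let $\Pi_H$ be the orthogonal projector onto $\operatorname{col}(H)$ and let $M_H=(I-\Pi_H)U$. The *coverage gap*, the *deficit* and the *gain* of a neuron $h$ are

$$s_K(H)=\|M_H\|_2,\qquad \delta(H)=\|M_H\|_F^2,\qquad G_H(h)=\frac{\|M_H^\top h\|^2}{\|(I-\Pi_H)h\|^2},$$

with $G_H(h)=0$ for $h\in\operatorname{col}(H)$. Appending $h$ lowers the deficit by exactly $G_H(h)$ [1, Prop. 4.5]. The number of captured features in [1] is $N_K(H)=K-\delta(H)$.

**Greedy runs.** Let $G^*(H)$ be the largest gain of a neuron. It is attained, because the vectors $(I-\Pi_H)\sigma(\Phi\theta)$ form a finite union of polyhedral cones. For $0<\alpha\le1$, an *$\alpha$-greedy run* is a sequence $H^{(t+1)}=[H^{(t)},h_{t+1}]$ in which each neuron $h_{t+1}$ has gain at least $\alpha G^*(H^{(t)})$. The run is *exact* if $\alpha=1$.

By [1, Thm. 5.10], an $\alpha$-greedy run on a $(\kappa,\varepsilon)$-representable $U$ reaches any gap $s\ge2\varepsilon$ once

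$$t\ \ge\ \frac{4K^2\kappa^2}{\alpha s^2}.\tag{1}$$

We ask what can replace $K^2$ in (1), for greedy neurons and for arbitrary ones. Throughout, $\kappa\ge1$, and both answers are expressed through

$$\Delta(s)=\min\{K,\ m\log(2\kappa/s)\},\qquad 0<s\le1.$$

The upper bounds are Theorems 3.3 and 3.5. The matching lower bounds are Theorem 5.2.

## 2. Preliminaries

We use the following published facts.

- **(F1)** Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing, and let $\mathcal V$ be a space of dimension at most $m$ of functions on a finite probability space. Any subset of $\{\varphi\circ f:f\in\mathcal V\}$ whose pairwise $L^1$ distances exceed $\zeta\in(0,1]$ has at most $e(m+1)(2e/\zeta)^m$ elements. This is Haussler's bound [2] for a class of pseudo-dimension at most $m$ [3, Ch. 11].
- **(F2)** On $N\ge m$ samples, a neuron with $m$ inputs has at most $(eN/m)^m$ possible active sets [3, Ch. 3].
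- **(F3)** If $q\ge v\ge1$, then $q$ polynomials of degree at most two in $v$ real variables realize at most $(16eq/v)^v$ sign vectors in $\{-1,0,1\}^q$ [4, 5].
- **(F4)** An $N\times k$ matrix of independent uniform signs has spectral norm at most $C(\sqrt N+\sqrt k+u)$ with probability at least $1-2e^{-u^2}$ [6, Thm. 4.4.5].

**Lemma 2.1** (Direct sums)**.** *The neurons of $\operatorname{diag}(\Phi_1,\dots,\Phi_b)$ are exactly the concatenations of neurons of the blocks. Extending a vector by zero does not increase its variation norm, and*

$$\|(v_1,\dots,v_b)\|_{\mathcal A}\le2\Big(\sum_j\|v_j\|_{\mathcal A}^2\Big)^{1/2}.$$

*Proof.* The blocks use disjoint coordinates of $\theta$, and $0$ is a neuron. This gives the first two claims.

For the third, write $v_j=\sum_ic_{ji}a_{ji}$ and $\lambda_j=\sum_i|c_{ji}|$, ignoring zero blocks. Let $X_j$ equal $\lambda_j\operatorname{sign}(c_{ji})a_{ji}$ with probability $|c_{ji}|/\lambda_j$. The positive and negative parts of $X=(X_1,\dots,X_b)$ are neurons, so $\|X\|_{\mathcal A}\le2\|X\|=2(\sum_j\lambda_j^2)^{1/2}$. Since $\mathbb EX=(v_1,\dots,v_b)$, convexity finishes the proof. □

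The next lemma is an instance of the barrier method [7], in the form used for column selection in [8]. We include a proof for completeness.

**Lemma 2.2** (Column selection)**.** *If $\|B\|_F=1$, then for every integer $t\ge0$ the projector $\Pi$ onto the span of some set of at most $t$ columns of $B$ satisfies $\|(I-\Pi)B\|_2^2\le2/(t+2)$.*

*Proof.* Put $Q=B^\top(I-\Pi)B$ and $F(z)=Q(I-zQ)^{-1}$. We select columns one at a time so that, after $t$ steps and with $z=t/2$,

$$z\|Q\|_2<1,\qquad \operatorname{tr}F(z)\le1.$$

These conditions hold for $t=0$. They imply $\|Q\|_2\le1/(z+1)$, which is the claim.

Assume they hold and $Q\ne0$. Let $z'=z+\frac12$ and $F=F(z')$, noting that $z'\|Q\|_2<1$. An eigenvalue $r\in[0,1]$ of $F(z)$ becomes the eigenvalue $r'=r/(1-r/2)$ of $F$. Since $r'\le2r$ and $r'-r\le r'^2/2$, we have $\operatorname{tr}F\le2$ and $\operatorname{tr}F\le1+\frac12\operatorname{tr}F^2$.

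Selecting a column $j$ with $Q_{jj}>0$ replaces $Q$ by $Q'=Q-Qe_je_j^\top Q/Q_{jj}\preceq Q$. The matrix determinant lemma gives

$$\det(I-yQ')=\det(I-yQ)\,F(y)_{jj}/Q_{jj}.$$

Taking logarithmic derivatives at $y=z'$ shows that the new trace is $\operatorname{tr}F-(F^2)_{jj}/F_{jj}$. Some such $j$ has $(F^2)_{jj}/F_{jj}\ge\operatorname{tr}F^2/\operatorname{tr}F\ge\frac12\operatorname{tr}F^2$, and for this $j$ the new trace is at most 1. □

**Lemma 2.3** (Prescribing the low frequencies)**.** *Let $\mathcal E\subset\mathbb R^n$ have dimension $K<n$ and contain $\mathbf 1$. There is a connected weighted graph for which both Laplacians have $\lambda_K<\lambda_{K+1}$ and $\operatorname{col}(U)=\mathcal E$.*

*Proof.* Let $P_0$ project onto $\mathcal E\cap\mathbf 1^\perp$, and put $W=(\mathbf 1\mathbf 1^\top+\frac12P_0)/n$. All weights, including those of the loops, are positive, and all degrees are 1. Both Laplacians equal $I-W$. This matrix has eigenvalue $0$ on $\mathbf 1$, eigenvalue $1-1/(2n)$ on $\mathcal E\cap\mathbf 1^\perp$, and eigenvalue $1$ on $\mathcal E^\perp$. □

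## 3. How many neurons suffice?

In this section $\Phi$ is any nonzero matrix with $m$ columns, and $U$ is any $(\kappa,\varepsilon)$-representable matrix with $K$ orthonormal columns. Pairing $y\in\mathbb R^n$ with the unit vectors of $\operatorname{col}(U)$ gives

$$\|U^\top y\|\le\kappa\sup_{a\in\mathcal A}|\langle y,a\rangle|+\varepsilon\|y\|.\tag{2}$$

We will average (2) over a Gaussian vector $y$. For a matrix $Z$ with $n$ rows, write $R(Z)=\sup_{a\in\mathcal A}\|Z^\top a\|$.

**Lemma 3.1** (Gaussian width of normalized neurons)**.** *For $Z\in\mathbb R^{n\times k}$, a standard Gaussian vector $g\in\mathbb R^k$ and $0<\rho\le1$,*

$$\Big(\mathbb E\sup_{a\in\mathcal A}\langle Zg,a\rangle^2\Big)^{1/2}\le C\sqrt{m\log(2/\rho)}\;R(Z)+\rho\|Z\|_F.$$

*Proof.* Scale so that $\|Z\|_F=1$. The squared row norms $\nu_i$ of $Z$ then form a probability measure, and we work on its support. Put $\xi(i)=(Zg)_i/\sqrt{\nu_i}$ and $f_a(i)=a_i/\sqrt{\nu_i}$. Each $\xi(i)$ is standard normal, and

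$$\langle Zg,a\rangle=\int\xi f_a\,d\nu,\qquad\|f_a\|_{L^2(\nu)}\le1.$$

Let $T=8/\rho^2$. The truncation $\min(f_a,T)/T$ is a fixed nondecreasing function of $(\Phi\theta)_i/\sqrt{\nu_i}$, where $a=\sigma(\Phi\theta)$. Take a maximal set $\mathcal N\subseteq\mathcal A$ whose truncations are pairwise more than $T^{-2}$ apart in $L^1(\nu)$. By (F1), $\log(2|\mathcal N|)\le Cm\log(2/\rho)$. Since $(f-T)_+\le f^2/(4T)$, every $a\in\mathcal A$ has a partner $a'\in\mathcal N$ with

$$\|f_a-f_{a'}\|_{L^1}\le\frac1T+\frac2{4T}\le\frac2T .$$

By interpolation, $\|f_a-f_{a'}\|_{L^{4/3}}^2\le\|f_a-f_{a'}\|_{L^1}\|f_a-f_{a'}\|_{L^2}\le4/T$. Hölder's inequality and $\mathbb E\|\xi\|_{L^4}^2\le\sqrt3$ now give

$$\mathbb E\sup_a\langle Zg,a-a'\rangle^2\le4\sqrt3/T\le\rho^2.$$

The variables $\langle Zg,a'\rangle$, $a'\in\mathcal N$, are centered Gaussians of variance at most $R(Z)^2$. The expected maximum of their squares is therefore at most $C\log(2|\mathcal N|)R(Z)^2$. Combine the two estimates by the triangle inequality. □

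**Proposition 3.2** (Matrix form of representability)**.** *For every $Z$ with $n$ rows and every $0<\tau\le1$,*

$$\|U^\top Z\|_F\le C_0\,\kappa\sqrt{\Delta(\tau)}\;R(Z)+(\varepsilon+\tau)\|Z\|_F.\tag{3}$$

*In particular, if $\varepsilon\le\frac12$, then*

$$K\le Cm\kappa^2\log(2\kappa).\tag{4}$$

*Proof.* We may assume $U^\top Z\neq0$. Multiply $Z$ on the right by an orthonormal basis of the row space of $U^\top Z$. This preserves $\|U^\top Z\|_F$ and increases neither $R(Z)$ nor $\|Z\|_F$. So we may assume that $Z$ has at most $K$ columns.

Put $y=Zg$ in (2) and take $L^2$ norms in $g$. The supremum has $L^2$ norm at most $\sqrt K R(Z)$ by Cauchy–Schwarz. It is also bounded by Lemma 3.1 with $\rho=\tau/\kappa$. These two bounds give (3). For (4), take $Z=U$ and $\tau=\frac14$, and use $R(U)\le1$. □

### 3.1. Arbitrary neurons

**Theorem 3.3** (Width of the best layer)**.** *If $2\varepsilon\le s\le1$, there is a matrix $H$ of at most $C\Delta(s)\kappa^2/s^2$ neurons with $s_K(H)\le s$.*

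*Proof.* Apply (3) with $\tau=s/4$ and square it, using $(x+y)^2\le5x^2+\frac54y^2$. With $\Gamma=5C_0^2\kappa^2\Delta(s/4)$, every positive semidefinite $Y=ZZ^\top$ of trace one satisfies

$$\operatorname{tr}(YP)\le\Gamma\sup_{a\in\mathcal A}a^\top Ya+\tfrac{45}{64}s^2.$$

Let $\Sigma$ range over the convex hull of $\{aa^\top:a\in\mathcal A\}$. By the minimax theorem,

$$\sup_\Sigma\lambda_{\min}(\Gamma\Sigma-P)=\min_Y\sup_\Sigma\operatorname{tr}\big(Y(\Gamma\Sigma-P)\big)\ge-\tfrac{45}{64}s^2.$$

Hence some finite convex combination $\Sigma=\sum_jp_ja_ja_j^\top$ has $P\preceq\Gamma\Sigma+\frac34s^2I$. Apply Lemma 2.2 to the matrix with columns $\sqrt{p_j}\,a_j$, taking $t=\lfloor8\Gamma/s^2\rfloor$. The selected neurons satisfy

$$s_K(H)^2=\|(I-\Pi_H)P(I-\Pi_H)\|_2\le\frac{2\Gamma}{t+2}+\frac34s^2\le s^2.$$

Finally, $\Delta(s/4)\le3\Delta(s)$. □

### 3.2. Greedy neurons

**Lemma 3.4** (Two bounds on the best gain)**.** *Let $H$ be any feature matrix and $0<\tau\le1$.*

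*(a) If $\delta(H)\ge\frac{16}9K(\varepsilon+\tau)^2$, then $G^*(H)\ge\delta(H)^2/\big(16C_0^2K\kappa^2\Delta(\tau)\big)$.*

*(b) If $s_K(H)\ge2\varepsilon$, then $G^*(H)\ge s_K(H)^4/(4\kappa^2)$.*

*Proof.* Write $M=M_H$ and $\delta=\delta(H)$. We have $R(M)^2\le G^*(H)$ and $U^\top M=M^\top M$.

For (a), use (3) with $Z=M$. The left side is at least $\delta/\sqrt K$, and the last term on the right is at most $\frac34\delta/\sqrt K$.

Part (b) is contained in [1, Lemma 5.9]. It follows from (2) with $y=Mx$, where $x$ is a top right singular vector of $M$. □

**Theorem 3.5** (Width of the greedy layer)**.** *Let $2\varepsilon\le s\le1$ and $\Delta=\Delta(s)$. Every $\alpha$-greedy run, from any initial features,*

*(a) reaches $\delta(H^{(t)})\le Ks^2$ within $C\alpha^{-1}\Delta\kappa^2/s^2$ steps;*

*(b) reaches $s_K(H^{(t)})\le s$ within $C\alpha^{-1}\big(\sqrt{K\Delta}+K\varepsilon^2/s^2\big)\kappa^2/s^2$ steps.*

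*Proof.* Write $\delta_t=\delta(H^{(t)})$. Fix $\tau\in(0,1]$, and put $\bar\delta=\frac{16}9K(\varepsilon+\tau)^2$ and $\gamma=\alpha/(16C_0^2K\kappa^2\Delta(\tau))$. While $\delta_t>\bar\delta$, Lemma 3.4(a) gives $\delta_{t+1}\le\delta_t-\gamma\delta_t^2$, so either $\delta_{t+1}=0$ or $1/\delta_{t+1}\ge1/\delta_t+\gamma$. The deficit therefore falls to $\bar\delta$ within

$$1+\frac1{\gamma\bar\delta}\le\frac{C\kappa^2\Delta(\tau)}{\alpha\tau^2}\tag{5}$$

steps. Taking $\tau=s/4$ proves (a).

For (b), take $\tau=s(\Delta/K)^{1/4}$. We claim that $\Delta(\tau)\le C\Delta$. This is clear if $\Delta=K$. Otherwise $\Delta\ge m$, so (4) gives $K/\Delta\le C\kappa^2\log(2\kappa)$, and hence $\log(2\kappa/\tau)\le C\log(2\kappa/s)$. Thus (5) is at most $C\alpha^{-1}\sqrt{K\Delta}\,\kappa^2/s^2$.

After these steps the deficit is at most $\bar\delta\le4K\varepsilon^2+4s^2\sqrt{K\Delta}$. By Lemma 3.4(b), each further step taken while the gap exceeds $s$ removes at least $\alpha s^4/(4\kappa^2)$ from it. There are at most $4\kappa^2\bar\delta/(\alpha s^4)$ such steps. □

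*Remark 3.6* (Earlier upper bounds). For one target, the width $\kappa^2/s^2$ is the classical bound of Maurey, Jones and Barron; see [9, 10]. Greedy approximation of several targets from a general dictionary is studied in [11, 12]. The maximal-gain rule is the greedy column selection algorithm, which Altschuler et al. [13] analyze for the Frobenius objective in terms of the conditioning of an optimal set of columns. Shenouda et al. [14] bound the mean-square error of multi-output networks by a joint variation norm of all outputs.

Here each unit vector of $\operatorname{col}(U)$ may use its own expansion, and the error is measured in the spectral norm. The factor $K^2$ in (1) can be lowered to $K$ by using [1, Lemma 5.9] on dyadic ranges of the gap. Going below $K$ rests on Lemma 3.1, which uses the structure of neurons and has no dependence on $n$. The Gaussian averaging in Proposition 3.2 follows the idea of Maurey's extension theorem [15], and (4) is related to the estimates of Carl and Pajor [16] for finite dictionaries.

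## 4. A sample made of dyadic rectangles

We now construct a subspace in which each vector has small variation norm, although a layer that serves all the vectors at once must be wide.

Let $L=2^p$ with $p\ge2$. A *dyadic rectangle* is a product of two intervals of the form $[i2^j,(i+1)2^j)\subseteq[0,L)$, with integers $i,j\ge0$. We call it a *cell*, a *tile*, a *node* or a *box* if its area is $1$, $L$, $2L$ or $4L$, respectively. The samples will be the tiles. The *level* of a tile is the logarithm of its width, and each level $0,\dots,p$ has $L$ tiles. For a cell $\omega$, let $\chi_\omega$ be the indicator vector of the $p+1$ tiles that contain it.

There are $(p-1)L/4$ boxes. Their quadrants are exactly the tiles of levels $1,\dots,p-1$, each occurring once. For a vector $z$ indexed by boxes, let $Jz$ equal $z_B$ on the lower left and upper right quadrants of each box $B$, equal $-z_B$ on the other two quadrants, and vanish on levels $0$ and $p$. Then $\|Jz\|=2\|z\|$ and $Jz\perp\mathbf 1$.

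**Lemma 4.1** (Neurons on tiles)**.** *There is a positive matrix $\Phi_L$ with distinct rows indexed by the tiles and with five columns, one of them $\mathbf 1$, such that every standard basis vector is a neuron and $\|\chi_\omega\|_{\mathcal A}\le2\sqrt{p+1}$ for every cell $\omega$.*

*Proof.* For $Q=[x_1,x_2)\times[y_1,y_2)$, put $\pi(Q)=(x_1,-x_2,y_1,-y_2)\in\mathbb Z^4$. Then $Q\supseteq T$ if and only if $\pi(Q)\le\pi(T)$ in every coordinate. Let $\beta=16(p+1)$, and give the tile $Q$ the row $(\beta^{\pi_1(Q)},\dots,\beta^{\pi_4(Q)},1)$. For any dyadic rectangle $T$,

$$\psi_T(Q)=\sigma\Big(1-\sum_{i=1}^4\beta^{\pi_i(Q)-\pi_i(T)-1/2}\Big)$$

is a neuron. Its value lies in $[1-(p+1)^{-1/2},1]$ if $Q\supseteq T$, and is zero otherwise.

If $T$ is a tile, then $\psi_T$ is a positive multiple of $e_T$. Consequently $\|\cdot\|_{\mathcal A}\le\|\cdot\|_1$, and $\|\chi_\omega\|_{\mathcal A}\le\|\psi_\omega\|+\|\chi_\omega-\psi_\omega\|_1\le2\sqrt{p+1}$. □

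A *packing* is a set of pairwise disjoint tiles.

**Lemma 4.2** (Variation norm by packings)**.** *For every $z$,*

$$\|Jz\|_{\mathcal A}\le4\sqrt{p+1}\;\Lambda,\qquad\text{where }\ \Lambda=\max_{\mathcal P\text{ a packing}}\ \sum_{Q\in\mathcal P}|(Jz)_Q|.$$

*Proof.* Order the tiles by declaring $X\times Y\preceq X'\times Y'$ when $X\subseteq X'$ and $Y\supseteq Y'$. Two tiles intersect exactly when they are comparable. So antichains are packings, and the tiles of a chain contain a common cell. The weighted form of Dilworth's theorem [17] gives weights $\mu_\omega\ge0$ with

$$\sum_\omega\mu_\omega=\Lambda,\qquad F:=\sum_\omega\mu_\omega\chi_\omega\ge|Jz|\quad\text{entrywise}.$$

(For integer $z$, apply Dilworth's theorem after replacing each $Q$ by $|(Jz)_Q|$ incomparable copies. The general case follows by scaling and continuity.)

Next, regard each tile as an arc of a network. Its head is the node of which it is the left or right half. Its tail is the node of which it is the lower or upper half. Tiles of level $0$ start at a common source, and tiles of level $p$ end at a common sink. Each step along a path doubles the width and halves the height of the tile. The network is therefore acyclic, and its source–sink paths have exactly the indicator vectors $\chi_\omega$. Thus $F$ is a flow of value $\Lambda$.

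The quadrants of a box are the four arcs from its left and right halves to its lower and upper halves. The signs in $Jz$ cancel at each of these four nodes, so $Jz$ is a circulation. Hence $F+Jz$ is a nonnegative flow of value $\Lambda$. Decomposing it into paths gives $F+Jz=\sum_\omega\mu'_\omega\chi_\omega$ with $\mu'\ge0$ and $\sum_\omega\mu'_\omega=\Lambda$. Therefore $Jz=\sum_\omega(\mu'_\omega-\mu_\omega)\chi_\omega$, and Lemma 4.1 applies. □

**Lemma 4.3** (Few packings)**.** *There is a collection $\mathcal S$ of at most $2^L$ sets, each consisting of at most $L$ boxes, such that for every $z$,*

$$\|Jz\|_{\mathcal A}\le8\sqrt{(p+1)L}\ \max_{S\in\mathcal S}\|z_S\|.$$

*Proof.* We claim that, in a dyadic rectangle of area $jL$ with $j\ge1$, every packing is contained in one of at most $2^{j-1}$ fixed sets of $j$ tiles. This is clear for $j=1$. For $j\ge2$, a tile of full width and a tile of full height are distinct and intersect. A packing omits one of the two kinds, so it respects one of the two bisections of the rectangle. Induction gives at most $2(2^{j/2-1})^2=2^{j-1}$ sets.

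Apply the claim to the whole square, where $j=L$. For each resulting set of $L$ tiles, put into $\mathcal S$ the set $S$ of boxes that have a quadrant in it. By Cauchy–Schwarz, the sum of $|(Jz)_Q|$ over these tiles is at most $2\sqrt L\,\|z_S\|$. Now use Lemma 4.2. □

**Proposition 4.4** (The hard block)**.** *There are absolute constants $c_1,L_0>0$ with the following property. Let $1\le b\le k$ be integers, let $L=2^p\ge L_0$, and let $0<\eta\le1$ satisfy $\eta^2L\ge k/b$. Put $\Delta'=\min\{k,bp\}$. There are a nonnegative matrix $\Phi'$ with $5b$ columns, distinct rows and $\mathbf 1\in\operatorname{col}(\Phi')$, and a matrix $U'$ with $k$ orthonormal columns orthogonal to $\mathbf 1$, such that:*

*(a) $U'$ is both $(32\eta\sqrt L,\,0)$-representable and $(4\sqrt{k/b},\,\eta)$-representable;*

*(b) if $H$ consists of $\Phi'$ and at most $c_1L\Delta'$ neurons, then its deficit and best gain with respect to $U'$ satisfy*

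$$\delta(H)\ge c_1\eta^2k,\qquad G^*(H)\ge\frac{c_1\eta^2k}{L\Delta'}.$$

*Proof.* Let $\Phi'$ be the direct sum of $b$ copies of $\Phi_L$, and let $J$ act on each copy. There are $N=b(p-1)L/4\ge bpL/8$ boxes in all, and $k\le bL\le4N$. Let $\Xi$ be an $N\times k$ matrix of independent uniform signs, with rows indexed by the boxes. We require two properties of $\Xi$.

*Step 1: norms of submatrices.* There are at most $2^{bL}$ sets $S$ formed by taking one member of $\mathcal S$ in each copy, and each has at most $bL$ elements. Apply (F4) with $u=3\sqrt{bL}$ and a union bound. For an absolute constant $C_1\ge1$, with probability at least $0.99$,

$$\|\Xi\|_2\le C_1\sqrt N,\qquad\|\Xi_S\|_2\le C_1\sqrt{bL}\quad\text{for all such }S,\tag{6}$$

where $\Xi_S$ is the submatrix with rows in $S$.

*Step 2: sign patterns.* Let $\gamma>0$ be a small absolute constant, and take $L_0\ge\max\{16,10/\gamma\}$. Put $t=\lfloor\gamma L\Delta'\rfloor$ and $q=Nk$. Consider all matrices $HX$, where $H$ consists of $t$ neurons and $X\in\mathbb R^{t\times k}$, restricted to the $N$ rows of the lower left quadrants.

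By (F2), the number of choices for the $t$ active sets on these rows is at most

$$(eN/5b)^{5bt}\le2^{10bpt}\le2^{80\gamma q}.$$

For each choice, the $q$ entries are polynomials of degree at most two in $t(5b+k)\le48\gamma q$ variables. By (F3), the total number of sign matrices is at most $2^{80\gamma q}(e/3\gamma)^{48\gamma q}$. Fix $\gamma$ so small that this is at most $e^{q/16}$.

By Hoeffding's inequality, a fixed sign matrix agrees with $\Xi$ in more than $3q/4$ entries with probability at most $e^{-q/8}$. So, with probability at least $1-e^{-q/16}>0.05$,

$$\text{every such }HX\text{ differs in sign from }\Xi\text{ in at least }q/4\text{ entries.}\tag{7}$$

Fix a matrix $\Xi$ satisfying both (6) and (7).

*Step 3: the subspace.* Put $V=J\Xi/(2C_1\sqrt N)$, so that $\|V\|_2\le1$. For a unit vector $x$, choose in each copy the set that attains the maximum in Lemma 4.3 for $z=\Xi x$. Lemma 2.1 and (6) give

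$$\|Vx\|_{\mathcal A}\le\frac{16\sqrt{(p+1)L}\cdot C_1\sqrt{bL}}{2C_1\sqrt N}\le28\sqrt L.$$

Choose $k$ disjoint pairs $(Q_i,Q_i')$, each made of a tile of level $0$ and a tile of level $p$ from the same copy. Use at most $\lceil k/b\rceil\le L$ pairs in each copy. Let $E$ have the columns $(e_{Q_i}-e_{Q'_i})/\sqrt2$. Then $E^\top E=I$ and $E^\top V=0$. A vector $Ey$ has at most $4k/b$ nonzero entries in each copy, so Lemmas 4.1 and 2.1 give $\|Ey\|_{\mathcal A}\le4\sqrt{k/b}\,\|y\|$. Define

$$U'=\eta V+E\,(I-\eta^2V^\top V)^{1/2}.$$

Its columns are orthonormal and orthogonal to $\mathbf 1$. For a unit vector $x$ we have $\|U'x\|_{\mathcal A}\le28\eta\sqrt L+4\sqrt{k/b}\le32\eta\sqrt L$. Treating $\eta Vx$ as the error term gives the other assertion of (a).

*Step 4: deficit and gain.* Let $H$ consist of $\Phi'$ and at most $\gamma L\Delta'/2$ neurons. The $5b$ columns of $\Phi'$ are nonnegative, so they are neurons too. Since $5b\le5\Delta'\le\gamma L\Delta'/2$, the matrix $H$ consists of at most $t$ neurons.

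On the lower left quadrants, $U'$ equals $\eta\Xi/(2C_1\sqrt N)$. Applying (7) to $HX=\Pi_HU'$ gives

$$\delta(H)\ge\frac q4\cdot\frac{\eta^2}{4C_1^2N}=\frac{\eta^2k}{16C_1^2}.$$

Now apply Lemma 3.4(a) to $U'$, with parameters $(32\eta\sqrt L,0)$ and $\tau=\eta/(6C_1)$. Its hypothesis holds by the last display. The quantity $\Delta(\tau)$ in that lemma is here $\min\{k,5b\log(384C_1\sqrt L)\}\le C\Delta'$. Hence $G^*(H)\ge c\eta^2k/(L\Delta')$, and (b) follows for a small enough $c_1$. □

*Remark 4.5* (Sources of the construction). Pach and Tardos [18] used rectangles of equal area, represented by half-spaces in $\mathbb R^4$, to show that the logarithm in the size of $\varepsilon$-nets is necessary. Kupavskii, Mustafa and Pach [19] extended this to higher dimensions by placing copies in orthogonal subspaces. Lemma 4.1 and our use of direct sums adapt these ideas. The bisection argument in Lemma 4.3 appears in the enumeration of dyadic tilings [20]. With $\Lambda$ replaced by $L\|z\|_\infty$, the expansion in Lemma 4.2 is a dual form of Talagrand's two-dimensional small ball inequality [21]. We need the refinement by packings because the entries of $\Xi x$ are not uniformly bounded. Counting sign patterns to prove approximation lower bounds goes back to Warren [4].

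## 5. How many neurons are necessary?

The hard block limits every layer. To delay the greedy rule further, we add one eigenvector whose residual is large but offers only small gains.

**Lemma 5.1** (A direction with small gains)**.** *Let $n''$ be a positive multiple of 8, let $0<s\le\frac12$, and let $\Phi''$ have the rows $(1,i,i^2)$ for $1\le i\le n''$. There is a unit vector $u''\perp\mathbf 1$ at distance $2s$ from $\operatorname{col}(\Phi'')$ such that*

$$\|u''\|_{\mathcal A}\le2+2s\sqrt{n''},\qquad G^*(\Phi'')<2^{11}s^2/n'',$$

*where gains are taken with respect to $u''$.*

*Proof.* Let $\sqrt{n''}\,w$ repeat the pattern $(1,-1,-1,1,-1,1,1,-1)$. This pattern is orthogonal to quadratic polynomials, so $w$ is a unit vector orthogonal to $\operatorname{col}(\Phi'')$. Choose a unit vector $v\in\operatorname{col}(\Phi'')$ orthogonal to $\mathbf 1$, and put

$$u''=\sqrt{1-4s^2}\,v+2sw.$$

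Since $v=\sigma(v)-\sigma(-v)$, we have $\|v\|_{\mathcal A}\le2$. The neuron $i\mapsto\sigma(1-(i-j)^2)$ is $e_j$, so $\|w\|_{\mathcal A}\le\|w\|_1=\sqrt{n''}$.

Let $h$ be a neuron and $f=(I-\Pi_{\Phi''})h$. The sequence $f$ is quadratic on each of at most three intervals, so it splits into at most six monotone runs. Hence $\sum_i|f_{i+1}-f_i|\le22\|f\|_\infty$. The partial sums of the sign pattern lie in $\{-1,0,1\}$ and end at $0$. Summation by parts gives $|\langle w,f\rangle|\le22\|f\|/\sqrt{n''}$. If $f\neq0$, the gain of $h$ is $4s^2\langle w,f\rangle^2/\|f\|^2\le1936s^2/n''$. □

**Theorem 5.2** (Matching lower bounds)**.** *There is an absolute constant $c_2>0$ such that the following holds. Suppose that*

$$m\ge9,\qquad3\le K\le c_2m\kappa^2,\qquad\kappa\ge1/c_2,\qquad0<s\le c_2,\qquad 0\le\varepsilon\le s/2,$$

*and put $\Delta=\Delta(s)$. For each of (a) and (b) there are a nonnegative layer input $\Phi$, with $m$ columns and distinct rows, and a connected weighted graph with $\lambda_K<\lambda_{K+1}$, such that $U$ is $(\kappa,\varepsilon)$-representable and the statement holds for either Laplacian.*

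*(a) If $H$ consists of $\Phi$ and at most $c_2\Delta\kappa^2/s^2$ neurons, then $\delta(H)>Ks^2$. In particular $s_K(H)>s$.*

*(b) Every exact greedy run from $H^{(0)}=\Phi$, however ties are broken, has $s_K(H^{(t)})\ge2s$ for all*

$$t\le c_2\Big(\sqrt{K\Delta}+\frac{K\varepsilon^2}{s^2}\Big)\frac{\kappa^2}{s^2}.$$

*Proof.* Fix an absolute constant $A\ge1$ with $c_1A^2\ge200$. The constant $c_2$ will be small in terms of $A$, $c_1$ and $L_0$.

*Parameters.* Put

$$r=\kappa/s,\qquad k=K-2,\qquad b=\min\{k,\lfloor(m-4)/5\rfloor\}.$$

Then $k\ge K/3$ and $\lfloor(m-4)/5\rfloor\ge m/13$. Set

$$\eta_0=As\ \text{ for (a)},\qquad\eta_0=As(\Delta/K)^{1/4}\ \text{ for (b)},\qquad\eta=\max\{\eta_0,\varepsilon\}.$$

In both cases $\eta\le As\le1$. Let $L=2^p$ be the power of two with

$$2^{-13}\kappa^2\eta^2/\eta_0^4<L\le2^{-12}\kappa^2\eta^2/\eta_0^4.\tag{8}$$

For small $c_2$,

$$k/b\le\max\{1,13K/m\}\le2^{-13}\kappa^2\le\eta^2L.$$

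Since $r\ge c_2^{-2}$, we also have $L\ge2^{-13}r^2/A^2\ge r\ge L_0$. In the other direction, $K/\Delta\le\max\{1,K/m\}\le\kappa^2$ gives $L\le r^2K/\Delta\le r^4$. Hence $\log r\le p\le4\log r$, and $\Delta'=\min\{k,bp\}$ satisfies

$$\Delta/26\le\Delta'\le\Delta.\tag{9}$$

*The instance.* Take $\Phi',U'$ from Proposition 4.4. Take $\Phi'',u''$ from Lemma 5.1, with $r^2/128\le n''\le r^2/64$. The matrix $\operatorname{diag}(\Phi',\Phi'')$ has $5b+3\le m-1$ columns. Let $\Phi$ be this matrix together with the column $\mathbf 1$ and enough zero columns to make $m$ in all. The added columns change neither the column space nor the set of neurons.

Extend $U'$ and $u''$ by zero and put

$$U=[\,\mathbf 1/\sqrt n,\ U',\ u''\,].$$

These $K$ columns are orthonormal, and Lemma 2.3 provides the graph.

*Representability.* Consider a unit vector $y_0\mathbf 1/\sqrt n+U'y+y_1u''$. The first and last terms together have variation norm at most $3+\kappa/4\le\kappa/2$. For the middle term use Proposition 4.4(a). If $\eta=\eta_0$, then (8) gives $\|U'y\|_{\mathcal A}\le32\eta\sqrt L\le\kappa/2$. If $\eta=\varepsilon$, then $U'y$ is within $\varepsilon$ of a vector of variation norm at most $4\sqrt{k/b}\le\kappa/2$. In either case $U$ is $(\kappa,\varepsilon)$-representable.

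*Proof of (a).* Here $\eta=\eta_0=As$. By (8) and (9), $c_2\Delta r^2\le c_1L\Delta'$ when $c_2$ is small. Restrict to the rows of the first block and the columns of $U'$. Proposition 4.4(b) gives

$$\delta(H)\ge c_1A^2s^2k>Ks^2.$$

The statement about the gap follows from $s_K(H)^2\ge\delta(H)/K$.

*Proof of (b).* We show by induction that, for $t\le c_1L\Delta'$,

$$\operatorname{col}(H^{(t)})=\operatorname{col}(H'_t)\oplus\operatorname{col}(\Phi''),\tag{10}$$

where $H'_t$ consists of $\Phi'$ and $t$ neurons of the first block. This holds for $t=0$.

Assume (10). Write a neuron as $h=(h',h'')$, and let $f',f''$ be the residuals of $h',h''$ in their own blocks. Let $G'(h')$ and $G''(h'')$ be the gains in the blocks, with respect to $U'$ and $u''$. The first column of $M_{H^{(t)}}$ is zero, and the remaining columns form a block diagonal matrix. So, for $h\notin\operatorname{col}(H^{(t)})$,

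$$G_{H^{(t)}}(h)=\frac{\|f'\|^2G'(h')+\|f''\|^2G''(h'')}{\|f'\|^2+\|f''\|^2}.\tag{11}$$

By Proposition 4.4(b), (8) and (9),

$$\max G'\ \ge\ \frac{c_1\eta^2k}{L\Delta'}\ \ge\ \frac{2^{12}c_1\eta_0^4\,k}{\kappa^2\Delta}\ \ge\ \frac{2^{12}c_1A^4}{3}\cdot\frac{s^4}{\kappa^2}\ >\ 2^{18}\frac{s^4}{\kappa^2}.$$

By Lemma 5.1, $\max G''<2^{18}s^4/\kappa^2$.

The value $\max G'$ is attained in (11) by taking $h''=0$. Any neuron with $f''\neq0$ has a strictly smaller gain. Every neuron of maximal gain therefore has $h''\in\operatorname{col}(\Phi'')$, and appending it preserves (10).

While (10) holds, $u''$ stays at distance $2s$ from $\operatorname{col}(H^{(t)})$, so the gap is at least $2s$. By (8) and (9), the length of this period is

$$c_1L\Delta'\ \ge\ c\,\frac{\kappa^2}{s^2}\cdot\frac{K\eta^2}{s^2}\ =\ c\,\frac{\kappa^2}{s^2}\max\Big\{A^2\sqrt{K\Delta},\ \frac{K\varepsilon^2}{s^2}\Big\}.$$

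This proves (b) for small $c_2$. □

The start $H^{(0)}=\Phi$ is the one supplied by the copy neurons or skip connections of [1, Prop. 3.3(b) and Rem. 5.7]. An exact run is $\alpha$-greedy for every $\alpha$, so part (b) limits any improvement of (1) under its stated hypotheses.

**Corollary 5.3** (Separation with nine inputs)**.** *Let $m=9$, $s=c_2$ and $\kappa^2=K/(9c_2)$, with $K$ sufficiently large. For each $\varepsilon\in\{0,s/2\}$ there is a $(\kappa,\varepsilon)$-representable instance on which $O(K\log K)$ neurons reach coverage gap $s$, while every exact greedy run from $\Phi$ takes*

$$\Theta\big(K^{3/2}\sqrt{\log K}\big)\ \text{ steps if }\varepsilon=0,\qquad\Theta(K^2)\ \text{ steps if }\varepsilon=s/2.$$

*For these parameters the bound (1) is of order $K^3$.*

*Proof.* Here $\Delta(s)=\Theta(\log K)$ and $\kappa^2/s^2=\Theta(K)$. Apply Theorems 3.3 and 3.5(b) to the instance of Theorem 5.2(b). □

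*Remark 5.4* (Gaussian kernel graphs). For the combinatorial Laplacian, the examples occur in a network whose graph is the Gaussian kernel graph of its own inputs. Let $W$ be as in Lemma 2.3. For large $\beta$, the numbers $\beta-\ln W_{ij}$, $i\ne j$, are the squared distances of $n$ affinely independent points $x_i$, since after rescaling they approach those of a regular simplex. Then $\exp(-\|x_i-x_j\|^2)=e^{-\beta}W_{ij}$ for $i\ne j$, and loops do not affect this Laplacian. By affine independence, the nonnegative feature columns of $\Phi$ are the output of one ReLU layer on these inputs.

*Remark 5.5* (Earlier lower bounds). Normalizing each neuron gives a variation norm of the weighted kind introduced by DeVore, Nowak, Parhi and Siegel [22]. For one target on a smooth convex body, Yang and Shi [23] show that the approximation exponent $\frac12$ is optimal under $L^2$ normalization. Theorem 5.2(a) identifies the additional factor $\Delta$ that a whole subspace costs on a worst-case sample. The lower bound for greedy column selection in [13] uses one target and a purpose-built finite dictionary. In Theorem 5.2(b) the rule may choose among all ReLU neurons, and the delay comes from competition between eigenvectors.

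## 6. Concluding remarks

*Remark 6.1* (Deficit versus gap). It is observed in [1, Rem. 5.14] that raising $N_K$ and lowering $s_K$ are distinct objectives. In the range of Theorem 5.2, our results measure the difference. For reaching $N_K\ge(1-s^2)K$, the exact greedy rule has optimal worst-case order, by Theorems 3.5(a) and 5.2(a). For reaching $s_K\le s$, which controls the least-squares error of every low-frequency target, its worst-case width exceeds the optimal one by a factor of order

$$\sqrt{K/\Delta}+\frac{K\varepsilon^2}{\Delta s^2}.$$

*Remark 6.2* (What remains open). The lower bounds do not cover $m\le8$. They also leave out $K>c_2m\kappa^2$, although by (4) this excludes only a logarithmic factor in the feasible range of $K$. Our graphs are dense and have a small eigengap, and the features in Lemma 4.1 have very unequal scales. The hypotheses of (1) permit all of this, and better rates may hold under further assumptions on the graph or the features. Finally, Theorem 3.3 is an existence result, and we do not give an efficient algorithm that finds its neurons.
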